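# How New Must the Information Be? Lagged Updates in the Alternating MDM Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— The ALT-MDM algorithm finds the distance between two convex hulls by moving a point in each hull toward the newest point in the other. We ask how old that information may be. Suppose that the second hull misses the last $D$ updates of the first, and that steps are relaxed by a factor $\omega\in(0,2)$. Let $c$ be the largest cosine between a chord of one point set and a chord of the other. We prove linear convergence when $\omega(1+cD)<2$. In particular, the unrelaxed algorithm tolerates a lag of one whenever the sets have no parallel chords. For every lag of two or more, it cycles on an open set of three-dimensional problems and starting weights. So does the relaxed algorithm when $\omega(D+1)\ge 8$. Hence the threshold for safe relaxation lies between $2/(D+1)$ and $8/(D+1)$. For $\omega\le1$ and unrestricted dimension, the dependence on $c$ is also sharp up to a constant factor.**

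## I. INTRODUCTION

Collision avoidance and the training of classifiers both require the distance between two convex hulls. Let $X=\{x_1,\dots,x_m\}$ and $Y=\{y_1,\dots,y_n\}$ be sets in $\Re^l$, with convex hulls $U$ and $V$. The nearest point problem is

$$\min\{\|u-v\| : u\in U,\ v\in V\}. \qquad \text{(NPP)}$$

All solutions $(u^*,v^*)$ have the same difference $w^*=u^*-v^*$.

Kaown and Liu [6] solve (NPP) by taking steps of the MDM algorithm [9] in the two hulls by turns. They emphasize one feature of their algorithm, ALT-MDM: the step in $V$ aims at the point that the step in $U$ has just produced. Their reason is speed. But this feature also makes each hull wait for the other, which matters when the hulls belong to two processors or two robots. Is the newest information needed for convergence, and if not, how old may it be?

Suppose that the step in $V$ misses the last $D$ updates of $U$. If the steps were exact projections, the iteration would separate into $D+1$ interleaved runs of alternating projections. It would then converge for every $D$ whenever (NPP) has a unique solution [3]. We show that MDM steps behave differently.

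A *chord* of a set is a difference of two distinct points of it. Put

$$c=\max\left\{\frac{|\langle p,q\rangle|}{\|p\|\,\|q\|} : p \text{ a chord of } X,\ q \text{ a chord of } Y\right\},$$

with $c=0$ if either set is a single point. Let $\omega\in(0,2)$ be a relaxation factor, with $\omega=1$ for the ordinary MDM step. Our results are the following.

1) If $\omega(1+cD)<2$, both iterates converge linearly to a solution from every start. For $D=1$, no weaker condition on $\omega$ and $c$ suffices.

2) If $D\ge2$ and $\omega\ge1$, or if $\omega(D+1)\ge8$, the algorithm cycles on an open set of problems in $\Re^3$ and an open set of starting weights. It can overestimate the distance by any prescribed factor.

3) If $\omega,c_0\in(0,1]$ and $\omega c_0(D+1)\ge2000$, the algorithm fails from some start on a problem in $\Re^{2D+3}$ with $c<c_0$.

For ordinary steps this settles which lags are safe. Lag zero is always safe, lag one is safe for generic data, and no larger lag is safe even for generic data.

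Section II recalls earlier work. Section III proves the convergence result, and Section IV constructs the cycles. Section V works through a small example, and Section VI concludes.

## II. SOME EXISTING WORK

### A. The MDM Step

We state the step of Mitchell, Dem'yanov, and Malozemov [9] with an arbitrary target and a relaxation factor. Points of a hull are always stored together with their weights.

**The MDM Step from $u=\sum_i\alpha_ix_i$ Toward a Target $t$**

1) Form the *residual* $e=t-u$ and the *scores* $\langle x_i,e\rangle$.

2) Choose a *receiver* $\overline x$ of highest score. Among the points of positive weight, choose a *donor* $\tilde x$ of lowest score, and let $\tilde\alpha$ be its weight. Ties are broken arbitrarily.

3) Compute the *gap* $G=\langle\overline x-\tilde x,e\rangle$. If $G>0$, transfer the weight
$$\min\{\tilde\alpha,\ \omega G/\|\overline x-\tilde x\|^2\}$$
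from the donor to the receiver.

We call a step *full* if it empties the donor. The displacement $a$ of any step satisfies

$$\|a\|^2\le\omega\langle a,e\rangle. \qquad (1)$$

Steps in $V$ are defined in the same way. As in [6], $\Delta(u,v)$ denotes the gap of $u$ toward $v$ plus the gap of $v$ toward $u$.

ALT-MDM uses $\omega=1$. It steps from $u_k$ toward $v_k$, and then from $v_k$ toward $u_{k+1}$. The convergence theorem of [6] states that $u_k-v_k\to w^*$. Linear rates for MDM and related methods were later obtained by López and Dorronsoro [8], Lacoste-Julien and Jaggi [7], and Gupta [4]. These results concern steps computed from current information.

### B. Iterations with Outdated Information

Gradient projection tolerates delays up to $D$ when its step size is of order $1/D$. See Bertsekas and Tsitsiklis [1] and Tseng [13], and see Sun, Hannah, and Yin [12] for coordinate descent. Section III adapts their accounting of the missed steps, together with Tseng's use of an error bound. Cosines between blocks appear in the analysis of parallel greedy coordinate descent by Scherrer et al. [11].

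For Frank–Wolfe methods, Wang et al. [14] treat delays with diminishing steps. Braun et al. [2] treat parallel block updates and observe that separate line searches can oscillate. Example 1 below is of that kind.

A sufficient bound of order $1/D$ need not be necessary. Wu et al. [15], for instance, give a coordinate method for averaged operators whose steps do not depend on the delays. Our main contribution is to show that MDM steps do need such a bound, already for generic polytopes in $\Re^3$.

## III. THE LAGGED ALGORITHM AND ITS CONVERGENCE

Fix an integer $D\ge0$ and a factor $\omega\in(0,2)$.

**Algorithm LAG-MDM**

0) Choose weights for $u_0\in U$ and $v_0\in V$. Put $u_j=u_0$ for $j<0$, and set $k=0$.

1) Obtain $u_{k+1}$ by an MDM step from $u_k$ toward $v_k$.

2) Obtain $v_{k+1}$ by an MDM step from $v_k$ toward $u_{k+1-D}$.

3) Increase $k$ by one and return to Step 1).

For $\omega=1$, lag $D=0$ gives ALT-MDM, and lag $D=1$ updates the two hulls simultaneously. Write

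$$w_k=u_k-v_k,\qquad a_k=u_{k+1}-u_k,\qquad b_k=v_{k+1}-v_k,$$

with $a_k=b_k=0$ for $k<0$. The first lemma isolates the effect of the missed steps.

*Lemma 1:* For every $k\ge0$,

$$\|w_{k+1}\|^2\le\|w_k\|^2-\Big(\frac2\omega-1\Big)\big(\|a_k\|^2+\|b_k\|^2\big)-2\sum_{j=k+1-D}^{k}\langle a_j,b_k\rangle .$$

*Proof:* Expanding twice gives

$$\|w_{k+1}\|^2=\|w_k\|^2-2\langle a_k,v_k-u_k\rangle+\|a_k\|^2-2\langle b_k,u_{k+1}-v_k\rangle+\|b_k\|^2 .$$

Substitute $u_{k+1}=u_{k+1-D}+\sum_{j=k+1-D}^k a_j$ and apply (1) to both steps. ■

For $D=\omega=1$ this reads $\|w_{k+1}\|^2\le\|w_k\|^2-\|a_k+b_k\|^2$, so simultaneous updates never increase the distance.

We next need a standard error bound. Hoffman's theorem [5] says that the distance to the solution set of a fixed consistent linear system is at most a constant times the violation of the system.

*Lemma 2:* There is a constant $H$, depending only on $X$ and $Y$, such that for all weights

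$$\|u-v\|^2-\|w^*\|^2\le2H^2\Delta(u,v)^2 .$$

*Proof:* Let $\alpha,\beta$ be the weights of $u,v$, and put $w=u-v$. Hoffman's theorem gives optimal weights $\alpha^*,\beta^*$ with

$$\|\alpha-\alpha^*\|_1+\|\beta-\beta^*\|_1\le H\|w-w^*\| .$$

The entries of $\alpha-\alpha^*$ sum to zero and are positive only where $\alpha_i>0$. Hence $\sum_i(\alpha_i-\alpha_i^*)\langle x_i,w\rangle$ is at most $\|\alpha-\alpha^*\|_1$ times the gap of $u$ toward $v$. Adding the corresponding bound for $Y$ gives

$$\langle w,w-w^*\rangle\le H\Delta(u,v)\|w-w^*\| .$$

Since $\langle w^*,w-w^*\rangle\ge0$, it follows that $\|w-w^*\|\le H\Delta(u,v)$. Now use $\|w\|^2-\|w^*\|^2\le2\langle w,w-w^*\rangle$. ■

A full step may be short although its gap is large. The next lemma deals with such steps by freezing the scores, an idea also used by Rinaldi and Zeffiro [10]. Let $R$ bound the lengths of all chords, and put $W=m+n$.

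*Lemma 3:* Let $k\ge0$ and $\ell=\sum_{j=k-D}^{k+W-1}(\|a_j\|+\|b_j\|)$. Then some $j$ with $k\le j<k+W$ satisfies

$$\Delta(u_j,v_j)\le(5+2/\omega)R\ell .$$

*Proof:* Put $e=v_k-u_k$. During these $W$ iterations, every residual used in $U$ is within $\ell$ of $e$, and every residual used in $V$ is within $\ell$ of $-e$.

Call $x\in X$ *poor* if $\max_i\langle x_i-x,e\rangle>R\ell$. A poor point cannot be a receiver during these iterations. Thus at most $m-1$ of the steps in $U$ empty a poor point.

Consider any other step in $U$. If it is not full, its gap is at most $R\|a_j\|/\omega\le R\ell/\omega$. If it is full, its donor is not poor, so its gap is at most $2R\ell$. The same argument applies in $V$, with at most $n-1$ exceptions.

In some iteration $j$, therefore, both gaps are at most $(2+1/\omega)R\ell$. Replacing the target $u_{j+1-D}$ by $u_j$ changes the second gap by at most $R\ell$. ■

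We can now prove convergence. The hulls need not be disjoint.

*Theorem 1:* Suppose that $\omega(1+cD)<2$. For every run of LAG-MDM there are a solution $(u^*,v^*)$ of (NPP) and constants $C>0$ and $0<q<1$ such that

$$\|u_k-u^*\|+\|v_k-v^*\|\le Cq^k .$$

*Proof:* Put $\kappa=2/\omega-1-cD>0$ and $S_j=\sum_{i\ge j}(\|a_i\|^2+\|b_i\|^2)$. Every step is a multiple of a chord, so

$$-2\langle a_t,b_i\rangle\le c\,(\|a_t\|^2+\|b_i\|^2).$$

When Lemma 1 is summed from iteration $j$ onward, each step occurs in at most $D$ cross terms. Passing to the limit in the partial sums gives

$$\kappa S_j\le\|w_j\|^2-\|w^*\|^2+cD\sum_{t=j-D}^{j-1}\|a_t\|^2. \qquad (2)$$

In particular, $S_0$ is finite.

Given $k$, take $j$ and $\ell$ from Lemma 3. By Lemma 2 and the Cauchy–Schwarz inequality, the right side of (2) is at most

$$C_1\ell^2\le C_2(S_{k-D}-S_{k+W}),$$

where $C_1$ and $C_2$ do not depend on $k$. Since $S_{k+W}\le S_j$, we obtain

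$$S_{k+W}\le\frac{C_2}{\kappa+C_2}\,S_{k-D}.$$

The step lengths therefore decay geometrically, and $u_k$ and $v_k$ converge at a geometric rate. By Lemmas 2 and 3, $\|w_j\|\to\|w^*\|$ along a subsequence, so the limits solve (NPP). ■

For $D=\omega=1$, the hypothesis says exactly that no chord of $X$ is parallel to a chord of $Y$. The following example shows that at lag one the condition is the best possible.

*Example 1:* Let $D=1$ and $\omega(1+c)\ge2$. Take unit vectors $x,y\in\Re^2$ with $\langle x,y\rangle=-c$. Put $X=\{(\pm x,0)\}$ and $Y=\{(\pm y,-1)\}$, and start at $(-x,0)$ and $(-y,-1)$. Both gaps are $2(1+c)$ and both chords have length 2, so both steps are full. The points jump between the endpoints forever. We have $\|w_k\|^2=3+2c$, while $\|w^*\|=1$.

## IV. CYCLES AT LARGER LAGS

The cycles rest on two observations. First, a run of full steps is governed by strict inequalities, so it survives perturbation. Second, a full step whose donor has tiny weight uses up a turn almost without moving, so such donors can make a hull wait. We will let each iterate cross its hull toward an outdated target and then wait while the other crosses.

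### A. From Planar Patterns to Cycles

Let $D\ge2$ and $1\le M\le D$. Consider vectors $x_k,y_k\in\Re^2$ and numbers $\mu_k,\nu_k\ge0$, indexed by all integers, with

$$x_{k+D}=-x_k,\quad y_{k+D}=-y_k,\quad \mu_{k+D}=\mu_k,\quad \nu_{k+D}=\nu_k .$$

Assume that

$$\sum_{k=0}^{M-1}\mu_k=\sum_{k=M-1}^{D-1}\nu_k=1,$$

and that the remaining $\mu_k$ and $\nu_k$ with $0\le k<D$ are zero.

The *nominal weights at time $k$* put $\mu_j$ on $x_{j+D}$ and $\nu_j$ on $y_{j+D}$, for $k\le j<k+D$. They represent the points

$$\hat u_k=-\sum_{j=k}^{k+D-1}\mu_jx_j,\qquad \hat v_k=-\sum_{j=k}^{k+D-1}\nu_jy_j .$$

These are the only sequences that change sign after $D$ steps and satisfy

$$\hat u_{k+1}-\hat u_k=2\mu_kx_k,\qquad \hat v_{k+1}-\hat v_k=2\nu_ky_k. \qquad (3)$$

Put $e_k=\hat v_k-\hat u_k$ and $f_k=\hat u_{k+1-D}-\hat v_k$. We call these data a *pattern* for $(\omega,D)$ if, for all $k$ and all $j\not\equiv k \pmod{2D}$,

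$$\langle x_k-x_j,e_k\rangle>0,\qquad \langle y_k-y_j,f_k\rangle>0, \qquad (4)$$

$$2\mu_k\|x_k\|^2<\omega\langle x_k,e_k\rangle,\qquad 2\nu_k\|y_k\|^2<\omega\langle y_k,f_k\rangle. \qquad (5)$$

It is enough to check $0\le k<D$. A pattern remains a pattern when $\omega$ increases, and (5) implies $e_k\ne0$.

*Lemma 4:* Given a pattern and $h>0$, there are sets $X,Y\subset\Re^3$ of $2D$ and $2D+M-1$ points, with hulls at distance $h$, that have the following property for all small $\varepsilon>0$. Move each point by at most $\varepsilon$, and start from any positive weights within $\varepsilon$ of the nominal weights at time zero. Then LAG-MDM is eventually periodic, and

$$w_k=(-e_k,h)+O(\varepsilon)$$

uniformly in $k\ge0$.

*Proof:* Let $X$ consist of the points $(x_k,0)$. Let $Y$ consist of the points $(y_k,-h)$ and the *decoys* $(0,0,-K-i)$, $1\le i<M$, which have nominal weight zero. Choose $K>h$ so large that the decoys score below all other points of $Y$ for each of the finitely many residuals $(f_k,h)$ and $(\hat u_0-\hat v_0,h)$. By central symmetry, the hulls are at distance $h$. We keep the names $x_k,y_k$ for the points in $\Re^3$.

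We claim that the algorithm makes the following transfers.

- Step $k$ in $U$ moves all the weight of $x_{k+D}$ to $x_k$.
- For $k<M-1$, step $k$ in $V$ moves all the weight of a new decoy to some $y_j$.
- For $k\ge M-1$, step $k$ in $V$ moves all the weight of $y_{k+D}$ to $y_k$.

Each transfer is a linear map that does not increase the 1-norm. It takes the nominal weights at time $k$ to those at time $k+1$; for the decoy steps this holds because $\nu_k=0$. Along such a run, the weights therefore stay within $O(\varepsilon)$ of the nominal ones, uniformly in time. Also, each proposed donor has positive weight, since all weights start positive and a point is refilled between any two times at which it is emptied.

Assume the claim for the iterations before $k$. The residual in $U$ is then $(e_k,-h)+O(\varepsilon)$. By (4) and central symmetry, $x_k$ has the highest score and $x_{k+D}$ has the lowest. By (5), the step is full.

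If $k<M-1$, the residual in $V$ is $(\hat u_0-\hat v_0,h)+O(\varepsilon)$. The donor is a remaining decoy, and the receiver is some $y_j$. The gap is bounded away from zero and the donor has weight $O(\varepsilon)$, so the step is full.

If $k\ge M-1$, the residual in $V$ is $(f_k,h)+O(\varepsilon)$. This holds even when $k+1-D<0$, because $\hat u_j=\hat u_0$ for $M-D\le j\le0$. The decoys are now empty and cannot be receivers, so (4) and (5) apply as they did in $U$.

Only finitely many strict inequalities have been used, so one bound on $\varepsilon$ serves for all $k$. This proves the claim. Once each pair of opposite points has been used, its total weight moves back and forth with period $2D$. ■

### B. Construction of Patterns

Lag two has a pattern with small integer coordinates.

*Lemma 5:* There is a pattern for $\omega=1$ and $D=2$, with $M=1$.

*Proof:* Take

$$x_0=(10,0),\quad x_1=(0,-20),\quad y_0=(-12,-10),\quad y_1=(-10,4),$$

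with $(\mu_0,\mu_1)=(1,0)$ and $\nu_0=\nu_1=\frac12$. Then

$$e_0=(21,3),\quad e_1=(-11,-7),\quad f_0=(-21,-3),\quad f_1=(-9,7).$$

Condition (4) reduces to $210>60$, $140>110$, $282>198$, and $118>38$. Condition (5) reads $200<210$, $0<140$, $244<282$, and $116<118$. ■

For larger lags, each crossing is divided into many short steps. The two hulls will be approximate mirror images.

*Lemma 6:* Suppose that $\omega=1$ and $D\ge3$, or that $\omega<1$ and $\omega(D+1)\ge8$. Then there is a pattern for $(\omega,D)$. Moreover, it can be chosen so that, for some $\sigma>0$, all the numbers $\langle x_k,e_k\rangle$ and $\langle y_k,f_k\rangle$ lie in $(2\sigma,120\sigma)$.

*Proof:* We first choose positive integers $r,s$ with

$$(1-\omega)^r<\tfrac18,\qquad (1-\omega)^s<\tfrac15,\qquad 2(r+s)\le D+1. \qquad (6)$$

For $\omega=1$, take $r=s=1$. Otherwise take the least $r$ and $s$ that satisfy the first two conditions. Since $-\ln(1-\omega)\ge2\omega/(2-\omega)$ and $\ln40<4$,

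$$r+s\le\Big(\frac1\omega-\frac12\Big)\ln40+2\le\frac4\omega\le\frac{D+1}2 .$$

Put $M=r+s$ and $M'=D+1-M\ge M$.

*The crossing.* During a crossing, the residual will follow the polygonal path through

$$P=(40,10),\qquad Q=(5,10),\qquad T=(-1,4).$$

Choose distinct points $g_0=P,g_1,\dots,g_M=T$ in order along this path, with $Q$ among them, such that

$$\|g_i-g_{i+1}\|^2<\omega\langle g_i-g_{i+1},g_i\rangle. \qquad (7)$$

On the first leg, (7) says that the first coordinate, which falls from 40 to 5, is multiplied at each step by more than $1-\omega$. On the second leg it says the same of the coordinate sum, which falls from 15 to 3. By (6), geometric progressions achieve this. Choose $g'_0,\dots,g'_{M'}$ in the same way. Since (7) is strict, the points other than $P,Q,T$ may be moved slightly along their legs.

*The orbit.* The vectors $P$ and $T$ are orthogonal. Let $\rho$ be the reflection with $\rho P=P$ and $\rho T=-T$. Put $A=(P-T)/2$ and $A'=\rho A=(P+T)/2$. Define

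$$\hat u_k=A'-g_k\quad(0\le k\le M),\qquad \hat u_k=A\quad(M\le k\le D),$$

$$\hat v_k=A'\quad(0\le k<M),\qquad \hat v_{M-1+i}=\rho g'_i-A\quad(0\le i\le M').$$

Then $\hat u_D=-\hat u_0$ and $\hat v_D=-\hat v_0$. Extend both sequences so that they change sign after $D$ steps. Using $f_k=-\hat u_{k+1}-\hat v_k$, we find

$$e_i=g_i\quad(0\le i<M),\qquad e_{M-1+i}=\rho g'_i-2A\quad(0<i<M'),$$

$$\rho f_{i-1}=\rho g_i-2A\quad(0<i<M),\qquad \rho f_{M-1+i}=-g'_i\quad(0\le i<M').$$

Up to sign, all these vectors lie on the polygonal path $\Pi$ through $P,Q,T,Q',-P$, where

$$Q'=\rho Q-2A=-\tfrac1{17}(542,212).$$

No leg of $\Pi$ lies on a line through the origin, and $P,Q,Q'$ are pairwise nonparallel. Each movable subdivision point determines one $e_k$ and one $f_k$ with $0\le k<D$. By moving these points one at a time, we can therefore make $e_0,\dots,e_{D-1}$ pairwise nonparallel, and likewise $f_0,\dots,f_{D-1}$.

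*The points.* For $2<L<3$, let $\varphi(e)$ be the vector among $\pm(L,0)$ and $\pm(1,1)$ that has the largest inner product with $e$.

At a point $(\xi,10)$ of the first leg other than $Q$, we have $3\xi>\xi+10$. At a point $(\xi,\xi+5)$ of the second leg, we have $2\xi+5>L|\xi|$. Hence, for $L$ close to 3, each $g_i-g_{i+1}$ is a positive multiple of $\varphi(g_i)$, and likewise for $g'$. After excluding finitely many values of $L$, the maximizer is also unique at every $e_k$ and every $\rho f_k$.

Put $\sigma=35/(2L)+3$, and define the nonzero weights by

$$g_i-g_{i+1}=2\sigma\mu_i\,\varphi(g_i),\qquad g'_i-g'_{i+1}=2\sigma\nu_{M-1+i}\,\varphi(g'_i).$$

Each family sums to one, because $P-Q=(35,0)$ and $Q-T=(6,6)$. For $\eta\ge0$, put

$$x_k=\sigma\varphi(e_k)+\eta\frac{e_k}{\|e_k\|},\qquad y_k=\sigma\rho\,\varphi(\rho f_k)+\eta\frac{f_k}{\|f_k\|}.$$

*Verification.* For $\eta=0$, the orbit above satisfies (3). On $\Pi$ we have $2<\langle\varphi(e),e\rangle<120$. Indeed, the first coordinate has absolute value at most 40 and the coordinate sum at most 50. The sum is at least 3 on the second leg, and the first coordinate has absolute value at least 1 on the other legs. This proves the stated bounds, and it proves (5) for the zero weights. For the positive weights, (5) is (7).

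For small $\eta>0$, the orbit determined by (3) has residuals $e_k+O(\eta)$ and $f_k+O(\eta)$, so these strict inequalities persist.

It remains to check (4). Let $j\not\equiv k\pmod{2D}$. If $\varphi(e_j)\ne\varphi(e_k)$, the first inequality in (4) holds already at $\eta=0$. Otherwise its left side is

$$\eta\left(\|e_k\|-\frac{\langle e_j,e_k\rangle}{\|e_j\|}\right)+O(\eta^2).$$

This is positive for small $\eta$, because $e_j$ is not a positive multiple of $e_k$. The second inequality follows in the same way. ■

We can now state the main result.

*Theorem 2:* Suppose that $D\ge2$ and $\omega\ge1$, or that $\omega(D+1)\ge8$. Let $\Lambda>1$. For some $m,n\le3D$, there are a nonempty open set of pairs $(X,Y)$ in $\Re^3$ with disjoint hulls, and a nonempty open set of starting weights, for which LAG-MDM is eventually periodic and

$$\|u_k-v_k\|>\Lambda\|w^*\|\qquad\text{for all }k\ge0 .$$

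*Proof:* Lemma 5 or Lemma 6 supplies a pattern. Apply Lemma 4 with $h<\min_k\|e_k\|/\Lambda$ and with $\varepsilon$ small. The perturbed hulls are at distance $h+O(\varepsilon)$. ■

### C. Nearly Orthogonal Chords

For $\omega\le1$, Theorem 1 gives convergence whenever $\omega cD<1$. Nearly orthogonal chords therefore permit long lags. The last theorem shows that this allowance has the right order.

*Theorem 3:* Let $\omega,c_0\in(0,1]$ and $\omega c_0(D+1)\ge2000$. There are sets $X,Y\subset\Re^{2D+3}$ with disjoint hulls and $c<c_0$, and starting weights, for which LAG-MDM satisfies $\inf_k\|w_k\|>\|w^*\|$.

*Proof:* Put $\omega'=\omega c_0/250$, so that $\omega'(D+1)\ge8$. Take the pattern of Lemma 6 for $(\omega',D)$, and put $B=\omega\sigma/2$. Build the sets of Lemma 4 with $h=1$. Choose $K$ so large that the decoys score lower by more than $2B$.

Choose positive $D$-periodic weights $\mu'_k,\nu'_k$ within $\varepsilon$ of $\mu_k,\nu_k$, each family summing to one over a period. Add $2D$ orthonormal coordinate vectors $p_k,q_k$, $0\le k<D$, and extend them by $p_{k+D}=-p_k$ and $q_{k+D}=-q_k$. Add $\sqrt{B/\mu'_k}\,p_k$ to the point $x_k$, and add $\sqrt{B/\nu'_k}\,q_k$ to the point $y_k$. The hulls are still at distance 1.

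Start with weight $\mu'_j$ on $x_{j+D}$ for $0\le j<D$, and weight $\nu'_j$ on $y_{j+D}$ for $M-1\le j<M-1+D$. Then shift a weight $\varepsilon'$ to each decoy. We choose $\varepsilon$ small, and then $\varepsilon'$ small enough to preserve the finitely many strict inequalities below.

We check that the transfers of Lemma 4 still occur. Before step $k$ in $U$, the new coordinates raise the score of $x_j$ by $B$ for $k\le j<k+D$, and lower the other $D$ scores by $B$. So $x_k$ is still the receiver and $x_{k+D}$ is still the donor.

Write $\|x_k\|$ for the planar norm and $s_k=\langle x_k,e_k\rangle$. The step is full provided that

$$2\mu'_k\|x_k\|^2+2B<\omega\big(s_k+B+O(\varepsilon)\big).$$

This holds, because the left side is less than $\omega's_k+\omega\sigma<\omega s_k$. The same reasoning applies in $V$ for $k\ge M-1$. The earlier steps in $V$ empty the decoys, by the choices of $K$ and $\varepsilon'$. The first three coordinates of $w_k$ therefore stay close to $(-e_k,1)$, which gives $\inf_k\|w_k\|>1$.

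It remains to bound $c$. For each point of $X$, the squared ratio of the length of its planar part to that of its new part is

$$\mu'_k\|x_k\|^2/B<120\,\omega'/\omega=:\theta^2 .$$

The same bound holds for the points $y_k$, and both parts of a decoy are zero. Suppose that the ends of a chord have new parts of lengths $\tau_1$ and $\tau_2$. The chord then has length at least $\sqrt{\tau_1^2+\tau_2^2}$, and its planar part has length at most $\theta(\tau_1+\tau_2)$. So the planar part is at most $\sqrt2\,\theta$ times as long as the chord.

Only planar parts contribute to the inner product of a chord of $X$ with a chord of $Y$. Hence $c\le2\theta^2=0.96\,c_0$. ■

## V. A NUMERICAL EXAMPLE

Lemma 5 yields a cycle that can be followed by hand. Take $\omega=1$ and $D=2$. Let $X$ consist of $\pm(10,0)$ and $\pm(0,20)$ at height 0. Let $Y$ consist of $\pm(12,10)$ and $\pm(10,-4)$ at height $-1$. The hulls are at distance 1.

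Give weight $0.99$ to $(-10,0)$ and weight $0.01$ to $(0,20)$. Give weight $\frac12$ to each of $(12,10)$ and $(10,-4)$. Every step is full, and no ties occur. The table lists the horizontal coordinates of the iterates and the squared distances. All entries are exact.

| $k \bmod 4$ | $u_k$ | $v_k$ | $\lVert w_k\rVert^2$ |
|---|---|---|---|
| 0 | $(-9.9,\ 0.2)$ | $(11,\ 3)$ | 445.65 |
| 1 | $(9.9,\ 0.2)$ | $(-1,\ -7)$ | 171.65 |
| 2 | $(9.9,\ -0.2)$ | $(-11,\ -3)$ | 445.65 |
| 3 | $(-9.9,\ -0.2)$ | $(1,\ 7)$ | 171.65 |

The computed distance never falls below 13. The chords of $X$ have slopes $0,\infty,\pm2$, and those of $Y$ have slopes $\frac56,-\frac25,7,\frac3{11}$. Thus $c<1$, and by Theorem 1 the same start leads to a solution at lags zero and one.

## VI. CONCLUSIONS

Recent information is needed for the convergence of ALT-MDM. With ordinary steps, one missed update is harmless when the two sets have no parallel chords. Any larger fixed lag allows cycles that survive perturbation of the data and of the start.

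Relaxation restores convergence. Every factor below $2/(D+1)$ is safe for all problems, and no factor at or above $8/(D+1)$ is safe. For $D\ge2$ we have not determined the exact threshold between these bounds. Our cycles at these lags start from specially chosen mixtures of points, and we do not know whether they can be reached from a pair of vertices.
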